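# Data Filtering Without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for data filtering assume that a simple classifier separates good data from bad. We show that this assumption can be dropped when examples arrive in groups, such as the pages of a website. Suppose that a $p$ fraction of the groups consist of $L$ independent examples from the target distribution, and that the other groups are arbitrary. Our main result is that, with a number of trusted examples independent of the domain size, the best achievable total variation distance to the target is exactly $1-p^{1/L}$. We also determine the minimax error for downstream tasks up to constant factors, including its dependence on the amount of untrusted data.

## 1 Introduction

Training sets for large language models are often built by using a small trusted corpus to select data from a web crawl. Anonymous (2026) modeled the crawl as a mixture of a target distribution $\mathsf S$, with weight $p$, and another distribution $\mathsf O$. They gave dimension-free bounds on the total variation distance between the filtered data and $\mathsf S$, assuming that a hyperplane separates $\mathsf S$ from $\mathsf O$ with a margin.

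This assumption is demanding, because the hyperplane must have a false positive rate well below $p$. In their text experiment, $p$ is about 1% and the best reported false positive rate is 3.7%, so most of the accepted data comes from $\mathsf O$. Moreover, bad data can be made to resemble good data in any fixed embedding. That paper suggests that some separation is indispensable, and for isolated examples we confirm this.

Crawled examples, however, come grouped by document, author or site. We ask: how well can grouped data be filtered if we assume nothing about the bad data and nothing about the shape of the target?

### 1.1 Our results

**Model for data filtering.** Examples lie in a finite set $\mathcal X$, which may be enormous. A *group* is a sequence of $L$ examples. We receive $N_{\mathsf S}$ trusted examples from $\mathsf S$, which we call *seeds*, and a *pool* of $N_{\mathsf B}$ groups from
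$$\mathsf B=p\cdot\mathsf S^{\otimes L}+(1-p)\cdot\mathsf O .$$
Both $\mathsf S$ on $\mathcal X$ and $\mathsf O$ on $\mathcal X^L$ are arbitrary. A filter is a quality score $f:\mathcal X\to[0,1]$. It keeps example $x$ with probability $f(x)$, and $\mathsf B^f$ denotes the distribution of the kept examples. Throughout, $\lambda=\ln(1/p)$.

**Theorem 1.** *Let $0<p<1$, $L\ge1$ and $0<\varepsilon<1/2$. There is an algorithm that uses*
$$N_{\mathsf S}=\tilde O\left(\frac{(1+\lambda)^2}{\varepsilon^{6}}\right),\qquad N_{\mathsf B}=|\mathcal X|\ln(2|\mathcal X|)\cdot(2/p)^{O(\varepsilon^{-1}\ln(1/\varepsilon))},$$
*and with probability at least $0.9$ finds $f$ such that*
$$d_{\rm tv}(\mathsf B^f,\mathsf S)\le 1-p^{1/L}+\varepsilon .$$

Unfiltered data is only guaranteed to overlap the target in a $p$ fraction of its mass. Filtering replaces $p$ by its $L$-th root. For $p=1\%$, the overlap approaches 10% with pairs, 63% with $L=10$, and 95% with $L=100$. The number of seeds depends on neither $|\mathcal X|$ nor $L$.

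The theorem also improves on what is possible without seeds. If a small fraction $\eta$ of the groups is bad, the optimal error without seeds is $\Theta(\eta/\sqrt L)$ (Qiao & Valiant, 2018). A dimension-free number of seeds lowers it to about $\eta/L$.

For a downstream task, we only need to match $\mathsf S$ on a family $\mathcal G$ of sets, such as the error sets of the models that we might train. Let $d_{\mathcal G}(u,v)=\max_{A\in\mathcal G}|u(A)-v(A)|$, and define
$$r=\frac{\lambda}{\sqrt{L\cdot\min\{L,\ln N_{\mathsf B}\}}}+\left(\frac{\lambda^2}{LN_{\mathsf S}}\right)^{1/4}+\sqrt{\frac{\lambda}{N_{\mathsf S}}}.\tag{1}$$

**Theorem 2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $p\le1/2$, let $\mathcal G$ have VC dimension $D\ge1$, and let $N_{\mathsf B}\ge(DL/p)^{C_0}$. Then one can select examples from the pool whose empirical distribution $\widehat{\mathsf S}$ satisfies $d_{\mathcal G}(\widehat{\mathsf S},\mathsf S)=O(r)$ with probability at least $0.9$.*

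Minimizing empirical risk on the selected examples therefore gives excess risk $O(r)$. The complexity $D$ of the task affects only the size of the pool. Section 5 extends this result to groups that are only approximately independent.

Both theorems come from a betting argument. Each candidate for $\mathsf S$ bets on the successive examples of a group, at odds that are fair if that candidate is correct. Suppose that no single distribution is close to a noticeable share of the candidates. By the minimax theorem, we can then choose the bets so that total wealth shrinks on *every* group. The correct candidate keeps its expected wealth on a $p$ fraction of the groups, so the pool refutes many of the others. Repeating this leaves a short list, and the seeds are needed only to use that list.

These algorithms take exponential time. When $p^{1/L}\le1/2$ and $\mathsf B$ can be evaluated, Section 6 gives a polynomial-time algorithm that reaches the same threshold.

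**Lower bounds.** Neither error bound can be improved.

**Theorem 3.** *The following hold for every algorithm that outputs a distribution $\widehat{\mathsf S}$.*

*(a) Fix $p,L,N_{\mathsf S}$ and $\varepsilon>0$, and let $|\mathcal X|$ be large enough. Even if $\mathsf B$ is known exactly, there is an instance on which $d_{\rm tv}(\widehat{\mathsf S},\mathsf S)\ge1-p^{1/L}-\varepsilon$ with probability at least $1-\varepsilon$.*

*(b) Let $p\le1/2$, $1\le N_{\mathsf S}\le D$ and $N_{\mathsf B}\ge1/p$. For a fixed family $\mathcal G$ of VC dimension $D$, there is an instance on which $d_{\mathcal G}(\widehat{\mathsf S},\mathsf S)=\Omega(\min\{1,r\})$ with probability at least $1/7$. The family consists of the error sets of a classification task, and the same bound holds for the excess risk of any learner.*

In particular, error $O(\lambda/L)$ on large tasks requires a pool exponential in $L$. A smaller pool improves on $\lambda/\sqrt L$ by a factor of order at most $\sqrt{\ln N_{\mathsf B}}$.

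### 1.2 Related work

Filtering under separation is a form of positive-unlabeled learning (Liu et al., 2002; Mansouri & Ben-David, 2025; Anonymous, 2026). Our model instead combines the untrusted batches of Qiao & Valiant (2018) with the semi-verified learning of Charikar et al. (2017). Jain & Orlitsky (2020) extended learning from batches to VC families, with a majority of good batches and no seeds. Meister & Valiant (2018) recovered most of a Boolean vector from unreliable reports on tuples of its coordinates, together with constantly many verified coordinates.

The closest result that we know is due to Chen et al. (2025). They showed that the mean of an identity-covariance Gaussian with mixture weight $p$ can be list-decoded to accuracy $\varepsilon$, using a list of size $\exp(O(\lambda^2/\varepsilon^2))$. The idea of trading a dimension-free list size for high accuracy comes from their work. To our knowledge, our results are new in three respects.

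1. The target is an arbitrary distribution, with no parametric or geometric structure.
2. We find the exact limit on accuracy for all $p$ and $L$.
3. We prove matching bounds in both sample sizes.

**Ours vs. containers.** Suppose that $\mathsf B$ is uniform on the edges of a hypergraph and $\mathsf S$ is uniform on a clique. Our list then plays the role of a family of containers (Balogh et al., 2015; Saxton & Thomason, 2015). We need arbitrary weights and an exact constant, and we use a different argument.

**Related techniques.** We use several standard ideas: testing by betting (Shafer, 2021), multiplicative weights (Arora et al., 2012), and randomized covers (Hopkins et al., 2024). Lemma 7 and Theorem 10 adapt the boosting construction of Trevisan et al. (2009). The lower bound in Theorem 3(b) uses Assouad's method and the normalized maximum likelihood distribution of Shtarkov (1987).

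## 2 Preliminaries

For a distribution $u$ and a function $g$, write $u(g)=\sum_xu(x)g(x)$. Sums without an index range over the domain. Recall that $1-d_{\rm tv}(u,v)=\sum\min\{u,v\}$.

Let $\bar{\mathsf B}$ be the law of a uniformly chosen example from a group drawn from $\mathsf B$. Then $p\mathsf S\le\bar{\mathsf B}$, and $\mathsf B^f$ is proportional to $f\bar{\mathsf B}$. If $\bar{\mathsf B}(f)=0$, set $\mathsf B^f=\bar{\mathsf B}$. The algorithms are given $p$. Any lower bound on the true weight can be used, since the surplus can be absorbed into $\mathsf O$.

Our main tools apply to the more general mixture $\mathsf B=p\mathsf P+(1-p)\mathsf O$, where $\mathsf P$ is the law of a good group. Call $\mu$ a *conditional* of $\mathsf P$ if it is the law of $x_t$ given $x_1,\dots,x_{t-1}$, for some $t\le L$ and some prefix of positive probability. The only conditional of $\mathsf S^{\otimes L}$ is $\mathsf S$.

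**Definition 1 (Bets).** *Let $\mathcal Q$ be a finite set of candidates with $|\mathcal Q|\ge2$. Each $q\in\mathcal Q$ has a nonempty compact convex set $\mathcal M_q$ of nonnegative functions on $\mathcal X$, called its bets. For a distribution $u$, let*
$$c(q,u)=\min_{m\in\mathcal M_q}u(m).$$
*For $V\ge1$, we call $q$ $V$-valid if $\mu(m)\ge1$ and $\mu(m^2)\le V$ for every $m\in\mathcal M_q$ and every conditional $\mu$ of $\mathsf P$.*

We will choose the bets so that a large value of $c(q,u)$ means that $u$ is close to $q$. Proofs omitted from the main text appear in the appendices.

## 3 Filtering Algorithm

The algorithm extracts many candidates from the pool, reduces them to a short list, and then consults the seeds.

**Lemma 4.** *Let $\mathcal G$ have VC dimension $D\ge1$, and let $0<\sigma<1$. From $O(D/(p\sigma^2))$ groups one can form a set $\mathcal Q$ of empirical distributions of pool examples, with $\ln|\mathcal Q|=O((1+\lambda)D/\sigma^2)$. With probability at least $0.98$, some $q^\star\in\mathcal Q$ is within $\sigma$ in $d_{\mathcal G}$ of the first marginal of $\mathsf P$.*

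**Covering or refuting.** Fix a system of bets, a number $V\ge1$, and an upper bound $\bar c\ge1$ on all the values $c(q,u)$. Choose parameters satisfying
$$0<\xi\le\tfrac14,\qquad 0\le\kappa<\gamma\le1,\qquad \gamma^L\le(1-3\xi)p,\tag{2}$$
and set
$$\Lambda=\frac{V^L}{\xi},\qquad K=\frac{\Lambda(\bar c-\kappa)}{\gamma^L(\gamma-\kappa)}.\tag{3}$$
Note that $K\ge\Lambda/p\ge1/\xi$. We say that $u$ *covers* $q$ if $c(q,u)\ge\kappa$.

**Lemma 5.** *Let $w$ be a distribution on $\mathcal Q$. Suppose that no distribution $u$ covers a set of candidates of weight at least $1/K$. Then there are functions $Y_q:\mathcal X^L\to[0,\Lambda]$, constructed without knowledge of $\mathsf P$, such that*

1. *$\sum_qw(q)Y_q(z)\le\gamma^L$ for every group $z$;*
2. *$\mathsf P(Y_q)\ge1-\xi$ for every $V$-valid $q$.*

*Proof.* We read the group $z=(x_1,\dots,x_L)$ in order, starting from $Y_{q,0}=1$. We maintain the invariant
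$$0\le Y_{q,t}\le\Lambda,\qquad \sum_qw(q)Y_{q,t}\le\gamma^t .$$
Suppose that it holds at time $t<L$. For any $u$, we separate the covered candidates from the others to get
$$\sum_qw(q)Y_{q,t}\,c(q,u)\le\kappa\gamma^t+\frac{(\bar c-\kappa)\Lambda}{K}=\kappa\gamma^t+\gamma^L(\gamma-\kappa)\le\gamma^{t+1}.$$
The expression $\sum_qw(q)Y_{q,t}\,u(m_q)$ is bilinear in $u$ and the tuple $(m_q)$, and both range over compact convex sets. By the minimax theorem, there are bets $m_{q,t}\in\mathcal M_q$, depending on $x_1,\dots,x_t$, such that
$$\sum_qw(q)Y_{q,t}\,m_{q,t}(x)\le\gamma^{t+1}\quad\text{for every }x\in\mathcal X.$$
Set $Y_{q,t+1}=Y_{q,t}\,m_{q,t}(x_{t+1})$ if this value is at most $\Lambda$, and set $Y_{q,t+1}=0$ otherwise. This preserves the invariant, so $Y_q=Y_{q,L}$ has the first property.

Now let $q$ be $V$-valid. Let $Z_t$ be the running product of its bets, frozen when it first exceeds $\Lambda$. Then $Y_q=Z_L\mathbf 1[Z_L\le\Lambda]$. Under $\mathsf P$, each step multiplies $Z_t$ by a factor with conditional mean at least $1$ and conditional second moment at most $V$. Hence $\mathbb EZ_L\ge1$ and $\mathbb EZ_L^2\le V^L$. It follows that
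$$\mathsf P(Y_q)\ge\mathbb EZ_L-\frac{\mathbb EZ_L^2}{\Lambda}\ge1-\xi.\qquad\square$$

**Building the list.** Repeating Lemma 5 gives a list whose length does not depend on $|\mathcal Q|$.

**Theorem 6.** *Suppose that $q^\star\in\mathcal Q$ is $V$-valid. From $O(K^5\ln|\mathcal Q|\cdot\ln(K\ln|\mathcal Q|))$ fresh groups, one can build a list of at most $\lceil20K\rceil$ distributions. With probability at least $0.98$, some member of the list covers $q^\star$.*

*Proof.* Give each candidate weight one, and run $T=\lceil4K\ln|\mathcal Q|\rceil$ rounds. In each round, let $w$ be the normalized weights and proceed as follows.

- If some $u$ covers weight at least $1/K$, record $u$ and halve the weights of the covered candidates.
- Otherwise, take the functions $Y_q$ from Lemma 5, and compute their averages $\bar Y_q$ over $n=\lceil K^4\ln(100T)\rceil$ fresh groups. Call $q$ *refuted* if $\bar Y_q<(1-2\xi)p$, and halve the weights of the refuted candidates.

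At the end, sample $\lceil20K\rceil$ rounds independently and uniformly. Output the distributions recorded in those rounds.

In a round of the second kind, $\sum_qw(q)\bar Y_q\le(1-3\xi)p$. By Markov's inequality, the refuted candidates have weight at least $\xi\ge1/K$. Thus every round multiplies the total weight by at most $1-1/(2K)$. If the weight of $q^\star$ is halved $H$ times, then
$$2^{-H}\le|\mathcal Q|e^{-T/(2K)}\le e^{-T/(4K)},$$
and so $H\ge T/(4K)$.

Since $Y_{q^\star}$ is nonnegative, $\mathsf B(Y_{q^\star})\ge(1-\xi)p$ for every $\mathsf O$. By Hoeffding's inequality, a given round refutes $q^\star$ with conditional probability at most
$$\exp\left(-2n(p\xi/\Lambda)^2\right)\le\exp(-2n/K^4)\le\frac1{100T}.$$
So with probability at least $0.99$, it is never refuted. In that case it is covered in at least a $1/(4K)$ fraction of the rounds. The final sample misses all of these rounds with probability at most $e^{-5}<0.01$. $\square$

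**Using the seeds.** Standard hypothesis selection would lose a constant factor in the error. To preserve the exact threshold, we combine the members of the list instead.

**Lemma 7.** *Let $R\ge1$ and $0<\varepsilon\le1/20$. Suppose that some member $u$ of a list of $k$ distributions satisfies $\sum(\mathsf S-Ru)_+\le2\varepsilon$. From $O(\varepsilon^{-4}\ln^2(2Rk/\varepsilon))$ seeds, one can find $\nu$ such that $d_{\rm tv}(\nu,\mathsf S)\le1-1/R+21\varepsilon$ with probability at least $0.98$.*

Any estimate of $\mathsf S$ can then be turned into a quality score.

**Lemma 8.** *Let $\nu$ and $b$ be distributions with $\|b-\bar{\mathsf B}\|_1\le p\varepsilon$. Set $f=\min\{1,p\nu/b\}$, with $f=1$ where $b=0$. Then $d_{\rm tv}(\mathsf B^f,\mathsf S)\le d_{\rm tv}(\nu,\mathsf S)+3\varepsilon$.*

*Proof of Theorem 1.* It suffices to prove the bound with $O(\varepsilon)$ in place of $\varepsilon$, assuming $\varepsilon\le1/20$. We may also assume $L\le L_0=\lceil\lambda/\varepsilon\rceil$. Indeed, longer groups can be truncated to length $L_0$, and $1-p^{1/L_0}\le\varepsilon$. Write $\theta=p^{1/L}$.

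Apply Lemma 4 to the family of all subsets of $\mathcal X$, with $\sigma=\varepsilon^2$. This gives a candidate with $d_{\rm tv}(q^\star,\mathsf S)\le\varepsilon^2$. Use the bets
$$\mathcal M_q=\{m:\ 0\le m\le2/\varepsilon,\ \ q(m)=1+2\varepsilon\}.$$
Every bet of $q^\star$ has $\mathsf S(m)\ge1+2\varepsilon-(2/\varepsilon)\varepsilon^2=1$. Thus $q^\star$ is $V$-valid with $V=4/\varepsilon^2$. The constant bet shows that we can take $\bar c=1+2\varepsilon$. The choices
$$\xi=\varepsilon,\qquad\gamma=(1-3\varepsilon)\theta,\qquad\kappa=(1-4\varepsilon)\theta$$
satisfy (2), and (3) gives
$$\ln K=O(L\ln(1/\varepsilon)+\lambda)=O\big((1+\lambda)\varepsilon^{-1}\ln(1/\varepsilon)\big).$$

By Theorem 6, the list contains some $u$ that covers $q^\star$. Set $R=(1+2\varepsilon)/\kappa$. If $q^\star(A)\ge\varepsilon$, then $(1+2\varepsilon)\mathbf 1_A/q^\star(A)$ is a bet, and therefore $q^\star(A)\le Ru(A)$. Consequently, the set $\{q^\star>Ru\}$ has $q^\star$-mass less than $\varepsilon$. This gives
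$$\sum(\mathsf S-Ru)_+\le\varepsilon^2+\varepsilon\le2\varepsilon .$$

Now apply Lemma 7, noting that $1/R\ge\theta-6\varepsilon$. Then apply Lemma 8, with $b$ the empirical estimate of $\bar{\mathsf B}$ from $O(|\mathcal X|/(p\varepsilon)^2)$ groups. This estimate is accurate enough with probability at least $0.98$. The final error is at most $1-\theta+30\varepsilon$, and the four failure probabilities sum to at most $0.08$. The sample sizes follow from the bound on $\ln K$. $\square$

## 4 Lower Bounds on Error

As in Anonymous (2026), we arrange for the pool to reveal almost nothing about the target.

### 4.1 The threshold

*Proof of Theorem 3(a).* Let $n=|\mathcal X|$ and $s=\lceil p^{1/L}n\rceil$. Let $\mathsf S$ be uniform on a uniformly random set $A$ of size $s$, and let $\mathsf B$ be uniform on $\mathcal X^L$. Since $ps^{-L}\le n^{-L}$, the function $\mathsf O=(\mathsf B-p\mathsf S^{\otimes L})/(1-p)$ is a distribution.

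Condition on the seeds and on the output. With $v=\min\{\widehat{\mathsf S},1/s\}$, we have
$$1-d_{\rm tv}(\widehat{\mathsf S},\mathsf S)=\sum_{x\in A}v(x).$$
The seeds contribute at most $N_{\mathsf S}/s$ to this sum. The rest of $A$ is a uniform subset of the remaining points. Each such point lies in $A$ with probability at most $s/n$, and these events are negatively correlated.

Hence the sum has mean at most $N_{\mathsf S}/s+s/n$ and variance at most $\sum v^2\le1/s$. As $n$ grows, these bounds tend to $p^{1/L}$ and $0$. Chebyshev's inequality and averaging over $A$ finish the proof. $\square$

### 4.2 The rate

For part (b), we hide $k$ labels, each of which is favored by a small bias. The pool can conceal the labels exactly if the pointwise maximum of all the possible laws $\mathsf S^{\otimes L}$ has mass at most $1/p$. A finite pool can conceal more, because it never encounters sufficiently rare groups. These two observations account for all the terms in (1). Appendix B has the details.

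## 5 Downstream Tasks and Dependent Groups

We now allow dependence within a good group, and we use smaller bets to obtain a shorter list.

**Theorem 9.** *There is an absolute constant $C$ with the following property. Let $p\le1/2$ and $\lambda/L\le\delta\le1/4$, and let $\mathcal G$ have VC dimension $D\ge1$. Suppose that every conditional of $\mathsf P$ is within $\delta/2$ of $\mathsf S$ in $d_{\mathcal G}$. Set*
$$h=\lambda+\frac{\lambda^2}{\delta^2L}.$$
*If $N_{\mathsf B}\ge e^{Ch}(D/\delta^2)\ln(D/\delta)$, then one can select pool examples whose empirical distribution satisfies, with probability at least $0.9$,*
$$d_{\mathcal G}(\widehat{\mathsf S},\mathsf S)\le C\left(\delta+\sqrt{h/N_{\mathsf S}}\right).$$

*Proof.* Lemma 4 with $\sigma=\delta/2$ gives a candidate with $d_{\mathcal G}(q^\star,\mathsf S)\le\delta$. Let $\bar{\mathcal G}$ be the convex hull of the indicators of the sets in $\mathcal G$ and of their complements. Set $a=\lambda/(\delta L)\le1$, and use the nonnegative bets
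$$\mathcal M_q=\{1+a(g-q(g)+2\delta):\ g\in\bar{\mathcal G}\}.$$
For these bets, $c(q,u)=1+a(2\delta-d_{\mathcal G}(q,u))$.

Every conditional of $\mathsf P$ is within $2\delta$ of $q^\star$. Under any conditional, a bet of $q^\star$ therefore has mean in $[1,1+4a\delta]$ and variance at most $a^2/4$. Its second moment is at most
$$(1+4a\delta)^2+a^2/4\le e^{8a\delta+a^2/4}\le e^{8h/L}=:V.$$
So $q^\star$ is $V$-valid. Choose
$$\bar c=1+2a\delta,\qquad\xi=\tfrac14,\qquad\kappa=1-4a\delta,\qquad\gamma=e^{-3a\delta}.$$
Then $\kappa\ge0$, $\gamma-\kappa\ge a\delta$, and $\gamma^L=p^3\le p/4$. Thus (2) holds and $K\le24e^{11h}$. Since $h\ge\ln2$, the pool is large enough for Lemma 4 and Theorem 6.

Here $u$ covers $q$ exactly when $d_{\mathcal G}(q,u)\le6\delta$. We therefore obtain a list $u_1,\dots,u_k$ with $\ln k=O(h)$, in which some $u_i$ is within $7\delta$ of $\mathsf S$.

We finish with minimum distance selection (Devroye & Lugosi, 2001). For each pair $j,l$, choose a set $A_{jl}=A_{lj}\in\mathcal G$ that attains $d_{\mathcal G}(u_j,u_l)$. Let $\widetilde{\mathsf S}$ be the empirical distribution of the seeds. With probability at least $0.98$, it is within $\Delta=O(\sqrt{h/N_{\mathsf S}})$ of $\mathsf S$ on all of these sets.

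Choose $j$ to minimize $e_j=\max_l|u_j(A_{jl})-\widetilde{\mathsf S}(A_{jl})|$. Then
$$d_{\mathcal G}(u_j,u_i)\le e_j+e_i\le2e_i\le14\delta+2\Delta,$$
so $d_{\mathcal G}(u_j,\mathsf S)\le21\delta+2\Delta$. Output the candidate in $\mathcal Q$ nearest to $u_j$. It is at least as near to $u_j$ as $q^\star$ is, so its distance from $\mathsf S$ is at most $43\delta+4\Delta$. $\square$

*Proof of Theorem 2.* Take $\delta=C_1r$, where $C_1\ge1$ and $C_1^2\ge2C$. If $\delta>1/4$, the claim is trivial. Otherwise, (1) gives $\delta\ge\lambda/L$ and
$$\frac{\lambda^2}{\delta^2L}\le\frac1{C_1^2}\min\left\{\ln N_{\mathsf B},\ \lambda\sqrt{N_{\mathsf S}/L}\right\}.$$
Hence $\sqrt{h/N_{\mathsf S}}\le r$ and $e^{Ch}\le p^{-C}\sqrt{N_{\mathsf B}}$. Since $\delta\ge1/(2L)$, we also have $(D/\delta^2)\ln(D/\delta)\le(2DL)^3$. Theorem 9 therefore applies when $C_0$ is large enough. $\square$

## 6 An Efficient Filter for Short Groups

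Suppose that we can evaluate $\mathsf B$ and $\bar{\mathsf B}$, as we could with an exact generative model of the pool.

**Theorem 10.** *Let $\theta=p^{1/L}\le1/2$, $0<\varepsilon<1$, and $T=\lceil4^L\lambda/\varepsilon^2\rceil$. Using at most $LT$ seeds and $O(LT|\mathcal X|)$ evaluations and arithmetic steps, one can find $f$ such that*
$$\mathbb E\,d_{\rm tv}(\mathsf B^f,\mathsf S)\le1-(1-\varepsilon)\theta .$$

Since $2^L\le1/p$, the running time is polynomial in $|\mathcal X|$, $1/p$ and $1/\varepsilon$. For pairs, $O(\lambda/\varepsilon^2)$ seeds raise the overlap from $p$ to $(1-\varepsilon)\sqrt p$.

*Proof.* Restrict $\mathcal X$ to the support of $\bar{\mathsf B}$, and start from $\nu_1=\bar{\mathsf B}$. In round $t$, define
$$\Phi_t=\min\{\mathsf B/\nu_t^{\otimes L},\,2^L\}.$$
Pick a uniform position $i\le L$. Fill the positions before $i$ with fresh seeds, and those after $i$ with independent draws from $\nu_t$. Let $\varphi_t(x)$ be the value of $2^{-L}\Phi_t$ when $x$ is placed in position $i$. Update $\nu_{t+1}\propto\nu_te^{\eta\varphi_t}$, where $\eta=\sqrt{8\lambda/T}$.

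By Hoeffding's lemma, an update changes $d_{\rm KL}(\mathsf S\|\nu_t)$ by at most $-\eta(\mathsf S(\varphi_t)-\nu_t(\varphi_t))+\eta^2/8$. The divergence is initially at most $\lambda$, so
$$\sum_{t\le T}\big(\mathsf S(\varphi_t)-\nu_t(\varphi_t)\big)\le\sqrt{\lambda T/2}.\tag{4}$$

Set $y_t=\mathsf S(\min\{\theta\mathsf S/\nu_t,2\})$. Since $\mathsf B\ge\theta^L\mathsf S^{\otimes L}$, we have $\mathsf S^{\otimes L}(\Phi_t)\ge y_t^L$. We also have $\nu_t^{\otimes L}(\Phi_t)\le1$. Averaging over $i$ produces a telescoping sum, which gives
$$\mathbb E[\mathsf S(\varphi_t)-\nu_t(\varphi_t)\mid\nu_t]=\frac{\mathsf S^{\otimes L}(\Phi_t)-\nu_t^{\otimes L}(\Phi_t)}{L2^L}\ge\frac{y_t^L-1}{L2^L}\ge\frac{y_t-1}{2^L}.$$
Together with (4), this shows that the average of $\mathbb Ey_t$ over the rounds is at most $1+\varepsilon$.

Because $\theta\le1/2$, every $z>0$ satisfies $\min\{1,1/z\}\ge\theta(2-\min\{\theta z,2\})$. Substituting $z=\mathsf S/\nu_t$ and averaging under $\mathsf S$ gives $\sum\min\{\mathsf S,\nu_t\}\ge\theta(2-y_t)$. By concavity, the average $\nu$ of $\nu_1,\dots,\nu_T$ has expected overlap at least $(1-\varepsilon)\theta$ with $\mathsf S$. Lemma 8 with $b=\bar{\mathsf B}$ converts $\nu$ into a filter at no further loss. $\square$

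## 7 Conclusion and Open Problems

Independence within good sources can take the place of separation, and $1-p^{1/L}$ is the exact limit of what it provides. We do not know how much computation is needed to reach this limit for long groups. The dependence of $N_{\mathsf S}$ on $\varepsilon$ in Theorem 1 is probably not optimal. It would also be useful to know whether the limit changes when each bad group must consist of independent draws from its own distribution.

## A Missing Proofs from Section 3

*Proof of Lemma 4.* We use the VC inequality: the empirical distribution of $s$ independent draws has expected $d_{\mathcal G}$-distance $O(\sqrt{D/s})$ from their law (Devroye & Lugosi, 2001, Chapters 3–4).

Let $s=\lceil C'D/\sigma^2\rceil$ for a large constant $C'$. Take the first example from each of $\lceil2s/p\rceil$ groups, and create one candidate for each choice of $s$ of these examples. Then $2\le|\mathcal Q|\le(3e/p)^s$.

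By a Chernoff bound, at least $s$ of the groups are good, except with probability $e^{-s/4}\le0.01$. Let $q^\star$ come from the first $s$ good groups. By the VC and Markov inequalities, it is $\sigma$-accurate with probability at least $0.99$. $\square$

*Proof of Lemma 7.* Start with $\nu$ equal to the average of the list $u_1,\dots,u_k$. In each round, form the $2k$ tests
$$\chi_j=\mathbf 1[\nu>Ru_j],\qquad\psi_j=\min\{1,\nu/(Ru_j)\},$$
where $\psi_j=1$ at points with $u_j=0$. Use fresh seeds to estimate their means under $\mathsf S$ to within $\varepsilon$. If $\nu(\varphi)$ exceeds the estimate by more than $4\varepsilon$ for some test $\varphi$, replace $\nu$ by the normalization of $\nu e^{-\varepsilon\varphi}$. Otherwise, output $\nu$.

*Number of rounds.* Assume that the estimates are accurate. Let $\mathsf S'$ be the normalization of $\min\{\mathsf S,Ru\}$. Then $d_{\rm tv}(\mathsf S',\mathsf S)\le2\varepsilon$ and $\mathsf S'\le2Ru$. In particular, $d_{\rm KL}(\mathsf S'\|\nu)$ is initially at most $\ln(2Rk)$.

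At an update, $\nu(\varphi)-\mathsf S'(\varphi)\ge\varepsilon$. By Hoeffding's lemma, the divergence changes by
$$\varepsilon\mathsf S'(\varphi)+\ln\nu(e^{-\varepsilon\varphi})\le\varepsilon\big(\mathsf S'(\varphi)-\nu(\varphi)\big)+\varepsilon^2/8\le-\varepsilon^2/2.$$
So there are at most $T=1+2\ln(2Rk)/\varepsilon^2$ rounds. With $O(\varepsilon^{-2}\ln(2kT))$ seeds per round, all the estimates are accurate with probability at least $0.98$.

*Accuracy.* At termination, every test satisfies $\nu(\varphi)\le\mathsf S(\varphi)+5\varepsilon$. Let $\chi$ and $\psi$ be the tests belonging to $u$. First,
$$\sum(\nu-Ru)_+=\nu(\chi)-Ru(\chi)\le\mathsf S(\chi)-Ru(\chi)+5\varepsilon\le7\varepsilon .$$
The Cauchy–Schwarz inequality then gives
$$\nu(\psi)\ge\sum_{u>0}\frac{\min\{\nu,Ru\}^2}{Ru}\ge\frac{(1-7\varepsilon)^2}{R}\ge\frac1R-14\varepsilon .$$
Finally, $\psi\cdot\min\{\mathsf S,Ru\}$ is at most $\mathsf S$ and at most $\nu$. Therefore
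$$\sum\min\{\mathsf S,\nu\}\ge\mathsf S(\psi)-2\varepsilon\ge\nu(\psi)-7\varepsilon\ge\frac1R-21\varepsilon.\qquad\square$$

*Proof of Lemma 8.* Let $\mu=f\bar{\mathsf B}/p$ and $\nu'=fb/p=\min\{\nu,b/p\}$. Then $\|\mu-\nu'\|_1\le\varepsilon$. Since $\mathsf S\le\bar{\mathsf B}/p$,
$$\sum\min\{\mathsf S,\mu\}\ge\sum\min\{\mathsf S,\nu,b/p\}-\varepsilon\ge\sum\min\{\mathsf S,\nu\}-2\varepsilon .$$
The mass of $\mu$ is at most $1+\varepsilon$, so $\mathsf B^f\ge\mu/(1+\varepsilon)$. Normalizing therefore reduces the overlap by at most a further $\varepsilon$. $\square$

## B Missing Proofs from Section 4

*Proof of Theorem 3(b).* Let $\mathcal X=[D]\times\{\pm1\}$. Let $\mathcal G$ consist of the error sets $\{(i,y):y\ne g(i)\}$ of all classifiers $g:[D]\to\{\pm1\}$. This family has VC dimension $D$.

A classifier that minimizes risk under $\widehat{\mathsf S}$ has excess risk at most $2d_{\mathcal G}(\widehat{\mathsf S},\mathsf S)$. It therefore suffices to bound the excess risk of an arbitrary learner.

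**Lower bound distributions.** Define
$$r_1=\frac\lambda L,\qquad r_2=\sqrt{\frac{\lambda}{N_{\mathsf S}}},\qquad r_3=\left(\frac{\lambda^2}{LN_{\mathsf S}}\right)^{1/4},\qquad r_4=\frac{\lambda}{\sqrt{L\ln N_{\mathsf B}}}.$$
Set $\tau=\frac1{10}\min\{1,\max_jr_j\}$ and $k=\lceil24\tau^2N_{\mathsf S}\rceil$. Then $\tau=\Omega(\min\{1,r\})$ and $k\le N_{\mathsf S}\le D$. For $\sigma\in\{\pm1\}^k$, let
$$\mathsf S_\sigma(i,y)=\frac{1+\tau\sigma_iy}{2k}\qquad(i\le k).$$
Let $\mathsf U$ be uniform on $([k]\times\{\pm1\})^L$. At a group $((i_t,y_t))_{t\le L}$, we have
$$\mathsf S_\sigma^{\otimes L}/\mathsf U\le\exp\Big(\tau\sum_t\sigma_{i_t}y_t\Big).\tag{5}$$

**Concealing the target.** We construct mixtures $\mathsf B_\sigma\ge p\mathsf S_\sigma^{\otimes L}$ for which the laws of the entire pool are pairwise within total variation distance $1/4$.

Let $Z=\sum\max_\sigma\mathsf S_\sigma^{\otimes L}$. If $Z\le1/p$, the single distribution $Z^{-1}\max_\sigma\mathsf S_\sigma^{\otimes L}$ serves for every $\sigma$. Since $Z\le2^k$, this settles the case $k=1$. So assume $k\ge2$, which implies $k\le48\tau^2N_{\mathsf S}$. We distinguish cases according to the largest $r_j$.

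1. *$r_1$ is largest.* By (5), $Z\le e^{\tau L}\le1/p$.

2. *$r_2$ is largest.* Then $k\le0.48\lambda$, so $Z\le2^k\le1/p$.

3. *$r_3$ is largest.* The inequality $r_3\ge r_2$ gives $N_{\mathsf S}\ge L$, and hence $\tau^2L\le\lambda/100$. Let $F=\sum_{i\le k}\big|\sum_{t:i_t=i}y_t\big|$. Under $\mathsf U$, Cauchy–Schwarz gives $\mathbb EF\le\sqrt{kL}$. Changing one example changes $F$ by at most $2$. By (5) and the bounded differences inequality,
$$\ln Z\le\ln\mathbb Ee^{\tau F}\le\tau\sqrt{kL}+\frac{\tau^2L}{2}\le7\tau^2\sqrt{N_{\mathsf S}L}+\frac{\lambda}{200}\le\lambda .$$

4. *$r_4$ is largest.* Let $\mathsf O_\sigma$ be the normalization of $(\mathsf U-p\mathsf S_\sigma^{\otimes L})_+$, which has mass at least $1-p$. The resulting mixture satisfies $\mathsf B_\sigma\le\max\{\mathsf U,p\mathsf S_\sigma^{\otimes L}\}$. Hence, by (5),
$$d_{\rm tv}(\mathsf B_\sigma,\mathsf U)\le\sum(p\mathsf S_\sigma^{\otimes L}-\mathsf U)_+\le\Pr_{\mathsf S_\sigma^{\otimes L}}\Big[\sum_t\sigma_{i_t}y_t>\lambda/\tau\Big].$$
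The sum inside the probability has mean $\tau L$. Since $\ln N_{\mathsf B}\ge\lambda$, we have $\tau^2L\le\lambda/100$, so this mean is at most $\lambda/(2\tau)$. Hoeffding's inequality bounds the probability by
$$\exp\left(-\frac{\lambda^2}{8\tau^2L}\right)\le N_{\mathsf B}^{-12}\le\frac1{8N_{\mathsf B}}.$$
The law of each pool is thus within $1/8$ of $\mathsf U^{\otimes N_{\mathsf B}}$, as required.

**Reduction to testing.** Suppose that $\sigma$ and $\sigma'$ differ in one coordinate. The KL divergence between the two laws of the seeds is
$$N_{\mathsf S}\cdot\frac\tau k\ln\frac{1+\tau}{1-\tau}\le\frac{3\tau^2N_{\mathsf S}}{k}\le\frac18 .$$
By Pinsker's inequality, their total variation distance is at most $1/4$. Including the pool raises this to at most $1/2$.

For uniformly random $\sigma$, any learner $g$ therefore has $\Pr[g(i)\ne\sigma_i]\ge1/4$ for each $i\le k$. Let $W\in[0,1]$ be the fraction of these coordinates on which it errs. Since $\mathbb EW\ge1/4$, we have $\Pr[W\ge1/8]\ge1/7$. The excess risk equals $\tau W$. Hence for some $\sigma$, it is at least $\tau/8$ with probability at least $1/7$. $\square$
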